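# Affine Minorants, Zero Multipliers, and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair's theorem on replacing convex constraints by affine minorants extends to zero multipliers on a convex set $S$ exactly when every real-valued convex function on $S$ has an affine minorant, continuous or not. A non-empty intrinsic core is the classical sufficient condition. We show that it is necessary in Hamel dimension at most $\aleph_1$, but not in dimension $(2^{\aleph_0})^+$. Whether it is necessary for convex subsets of $\ell^2$ is independent of ZFC. The extension fails on the positive cone of $\ell^1$. On the positive cone of $c_0$ it is independent of ZFC, provided a weakly compact cardinal is consistent.

---

Throughout, $S$ is a non-empty convex set in a real vector space, and $f,g_1,\dots,g_k$ are real-valued convex functions on $S$. Suppose that numbers $\lambda_i\ge0$ and $L$ satisfy

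$$f(x)+\sum\lambda_i g_i(x)\ge L,\qquad x\in S.\tag{1}$$

We say that (1) can be *linearized* if it remains true when each $g_i$ is replaced by a suitable affine function $h_i$ with $h_i\le g_i$ on $S$. No continuity is required. Dimension always means Hamel dimension of the affine hull, and $\mathfrak c=2^{\aleph_0}$.

Blair [2, theorem 3], strengthening a result of Duffin and Jeroslow [5], showed that (1) can be linearized if $S=\mathbb R^n$ and every $\lambda_i$ is positive. He also indicated the extension to convex $S\subset\mathbb R^n$. His proof solves a linear system on each finite subset of $S$ and then uses compactness, with bounds that come from the positivity of the $\lambda_i$.

We ask how far finite dimensionality and positivity can be relaxed. Known results allow either hypothesis to be dropped alone. Both can be dropped exactly when $S$ has the following property (Theorem 1).

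> (M) Every real-valued convex function on $S$ has an affine minorant.

The classical sufficient condition for (M) is that $S$ have a non-empty intrinsic core, or relative algebraic interior. Sets without one are common in infinite dimensions and are studied in [4, 10]. We know of no earlier converse to this condition, and of no earlier set with (M) and empty intrinsic core. Examples such as Wachsmuth's [12] concern continuous subgradients on a whole vector space, where (M) holds.

We prove the converse in dimension at most $\aleph_1$ (Theorem 2) and give a counterexample in dimension $\mathfrak c^+$ (Theorem 3). Neither bound can be improved in ZFC. We then treat the positive cones of $\ell^1$ (Theorem 4) and of $c_0$ and $\mathbb R^{\mathbb N}$ (Theorem 5).

For $x,y\in S$, write $x\preceq y$ if $y=tx+(1-t)z$ for some $z\in S$ and $0<t<1$. The set $S_y=\{x\in S\mid x\preceq y\}$ is the smallest face containing $y$, so $\preceq$ is transitive. The intrinsic core is $\operatorname{icr}S=\{y\in S\mid S_y=S\}$, and always $y\in\operatorname{icr}S_y$ [4, corollaries 2.6 and 3.14]. If $S$ is a convex cone containing $0$, then $x\preceq y$ means that $y-tx\in S$ for some $t>0$.

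We use two standard tools. The second is a form of Blair's compactness argument.

**Lemma 1:** For every convex $f$ on $S$ and every $y\in S$, there is an affine function $h$ on the whole space with $h\le f$ on $S_y$. In particular, (M) holds if $\operatorname{icr}S\ne\emptyset$.

Proof: Since $y\in\operatorname{icr}S_y$, the directional derivative of $f$ at $y$ is finite and sublinear on the span of $S_y-y$. By the Hahn–Banach theorem it has a linear minorant $\ell$. Extend $\ell$ linearly and put $h(x)=f(y)+\ell(x-y)$. Q.E.D.

**Lemma 2:** Let $Y\subset S$ be such that every $x\in S$ satisfies $x\preceq y$ for some $y\in Y$, and let $m:Y\to\mathbb R$. Suppose that for every finite $F\subset S$ some affine $h$ has $h\le f$ on $F$ and $h\ge m$ on $F\cap Y$. Then some affine $h$ has $h\le f$ on $S$ and $h\ge m$ on $Y$.

Proof: For each $x\in S$, fix $y_x=t_xx+(1-t_x)z_x$ with $y_x\in Y$, $z_x\in S$ and $0<t_x<1$. Put

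$$b(x)=\frac{m(y_x)-(1-t_x)f(z_x)}{t_x}.$$

Given a finite $F$, apply the hypothesis to $F\cup\{y_x,z_x\mid x\in F\}$. The resulting $h$ satisfies $b\le h\le f$ on $F$.

In the compact space $\prod_{x\in S}[b(x),f(x)]$, each equation $h(tx+(1-t)x')=th(x)+(1-t)h(x')$ and each inequality $h(y)\ge m(y)$ defines a closed set. We have just shown that any finitely many of these sets have a common point. Hence all of them do. Q.E.D.

The first theorem reduces Blair's problem to (M). Its case of positive multipliers is the sandwich theorem for convex sets (see [6]) and is not new.

**Theorem 1:** Inequality (1) can be linearized if and only if each $g_i$ with $\lambda_i=0$ has an affine minorant. Consequently, every inequality (1) on $S$ can be linearized if and only if $S$ has (M).

Proof: Necessity is clear. For sufficiency we replace the $g_i$ one at a time. If $\lambda_i=0$, any affine minorant will do. If $\lambda_i>0$, the function

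$$m=\Big(L-f-\sum_{j\ne i}\lambda_jg_j\Big)\Big/\lambda_i$$

is concave, and $m\le g_i$.

Suppose that no affine $h$ satisfies $m\le h\le g_i$ on some finite $F\subset S$. As in [2], linear programming duality and scaling give $\theta_y,\theta'_y\ge0$, $y\in F$, with

$$\sum\theta_y=\sum\theta'_y=1,\qquad \sum\theta_yy=\sum\theta'_yy,\qquad \sum\theta_yg_i(y)<\sum\theta'_ym(y).$$

Then $g_i(z)<m(z)$ at $z=\sum\theta_yy$, a contradiction. So Lemma 2, applied to $g_i$ with $Y=S$, supplies $h_i$.

If a convex $g$ has no affine minorant, take $k=1$, $f=0$, $L=0$, $\lambda_1=0$ and $g_1=g-g(x_0)-1$, where $x_0\in S$. This inequality cannot be linearized, even though $x_0$ is a Slater point. Q.E.D.

We next prove the converse to the classical condition. We need a theorem of Todorcevic [11, section 3.1]: there are non-negative integers $\rho(\alpha,\beta)$, $\alpha<\beta<\omega_1$, such that

(i) $\rho(\alpha,\gamma)\le\max\{\rho(\alpha,\beta),\rho(\beta,\gamma)\}$ for $\alpha<\beta<\gamma$;

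(ii) $\rho(\alpha,\beta)\le\max\{\rho(\alpha,\gamma),\rho(\beta,\gamma)\}$ for $\alpha<\beta<\gamma$;

(iii) $\{\alpha<\beta\mid\rho(\alpha,\beta)\le n\}$ is finite for all $\beta$ and $n$.

We combine this with Hausdorff's method of filling countable gaps.

**Theorem 2:** Let $S$ have dimension at most $\aleph_1$. Then $S$ has (M) if and only if $\operatorname{icr}S\ne\emptyset$.

Proof: By Lemma 1, it suffices to assume $\operatorname{icr}S=\emptyset$ and construct a convex function with no affine minorant.

Suppose first that $S=\bigcup_n S_{y_n}$ for some sequence $y_1,y_2,\dots$. Replacing $y_n$ by the average of the first $n$ terms, we may assume $y_1\preceq y_2\preceq\cdots$. Put $r(x)=\min\{n\mid x\preceq y_n\}$. This function is unbounded because $\operatorname{icr}S=\emptyset$. For $0<t<1$,

$$r(tx+(1-t)x')\ge\max\{r(x),r(x')\},$$

so $-r$ is convex. An affine $h\le-r$ would satisfy $th(x)+(1-t)h(x')\le-r(x')$. Letting $t\to1$ gives $h(x)\le-r(x')$ for every $x'$, which is impossible.

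From now on, assume there is no such sequence. Replace $S$ by $\{1\}\times S$, and put $K=\{tx\mid t\ge0,\ x\in S\}$ and $X=K-K$. The convex cone $K$ is pointed. For $x,y\in S$, we have $x\preceq y$ if and only if $ny-x\in K$ for some positive integer $n$.

*A linear ordering of $X$.* For a subspace $W$, put $[W]=(W+K)\cap(W-K)$. This is a subspace containing $W$, and $[[W]]=[W]$.

If $W$ is spanned by countably many points of $S$, then $[W]\ne X$. Otherwise every $x\in S$ would satisfy $x\preceq y$ for some average $y$ of a finite subset of these points, and there are only countably many such averages.

In particular, $X$ has dimension exactly $\aleph_1$. Choose a basis $b_\alpha\in S$, $\alpha<\omega_1$, and put

$$W_\alpha=\operatorname{span}\{b_\xi\mid\xi<\alpha\},\qquad X_\alpha=[W_\alpha],\qquad D=\{\alpha\mid b_\alpha\notin X_\alpha\}.$$

The $X_\alpha$ form an increasing chain of proper subspaces with union $X$. The chain starts at $\{0\}$, and at a limit ordinal it is the union of its earlier members. If $\alpha\notin D$, then $X_{\alpha+1}=X_\alpha$. Hence $D$ is uncountable.

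If $x,x'\in K$ and $x+x'\in X_\alpha$, then $x\in[X_\alpha]=X_\alpha$. So the image of $K\cap X_{\alpha+1}$ in $X_{\alpha+1}/X_\alpha$ is a pointed convex cone. By Zorn's lemma it lies in a maximal pointed convex cone, which makes this quotient a linearly ordered vector space.

Call $x\in X_{\alpha+1}\setminus X_\alpha$ positive if its image in the quotient is positive. This makes $X$ a linearly ordered vector space. Every point of $S$ is positive, and

$$b_\alpha>w\qquad\text{for }\alpha\in D,\ w\in W_\alpha.\tag{2}$$

Every non-empty subset of $W_\alpha$ has a countable cofinal subset, and by symmetry a countable coinitial subset. It is enough to check this in a finite-dimensional subspace, which is isomorphic to $\mathbb R^n$ with the lexicographic order. If the first coordinates of the subset have no maximum, take a sequence whose first coordinates approach their supremum. Otherwise restrict to the points attaining the maximum and use induction on $n$.

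*Linear functionals on the $W_\beta$.* Put $B(\alpha,n)=\{\beta>\alpha\mid\rho(\alpha,\beta)\le n\}$. We construct linear functionals $\ell_\beta$ on $W_\beta$, $\beta<\omega_1$. At stage $\alpha$ we choose $\ell_\beta(b_\alpha)$ for all $\beta>\alpha$, so that

(a) for each $x\ge0$ in $W_{\alpha+1}$, the numbers $\ell_\beta(x)$, $\beta>\alpha$, are bounded below;

(b) for each $n$, the numbers $\ell_\beta(b_\alpha)$, $\beta\in B(\alpha,n)$, are bounded;

(c) if $\alpha\in D$, then $\ell_\beta(b_\alpha)\ge\rho(\alpha,\beta)$ for all $\beta>\alpha$.

Suppose the stages before $\alpha$ are complete. Then (a) already holds for $x\in W_\alpha$. For $\xi<\alpha$, property (i) gives $B(\alpha,n)\subset B(\xi,\max\{n,\rho(\xi,\alpha)\})$. Therefore

$$\sup_{\beta\in B(\alpha,n)}|\ell_\beta(x)|<\infty\qquad\text{for all }x\in W_\alpha\text{ and all }n.\tag{3}$$

Let $u_0,u_1,\dots$ be cofinal in $\{w\in W_\alpha\mid w<b_\alpha\}$, a set which contains $0$. Let $v_0,v_1,\dots$ be coinitial in $\{w\in W_\alpha\mid w>b_\alpha\}$. If the latter set is empty, omit all statements about the $v_j$. By (2), it is empty when $\alpha\in D$.

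Since $v_j-u_i>0$, the induction hypothesis and (3) give constants $C_i$ with

$$\begin{aligned}
\ell_\beta(u_i)-C_i&\le0 &&\text{for }\beta\in B(\alpha,i),\\
\ell_\beta(u_i)-C_i&\le\ell_\beta(v_j)&&\text{for }\beta>\alpha,\ j\le i.
\end{aligned}$$

Put $\varphi(\beta)=\sup_i(\ell_\beta(u_i)-C_i)$. On $B(\alpha,n)$ each term is bounded, and the terms with $i\ge n$ are non-positive. So $\varphi$ is finite, and bounded on every $B(\alpha,n)$.

Clearly $\varphi(\beta)-\ell_\beta(u_i)\ge-C_i$. For fixed $j$, the difference $\ell_\beta(v_j)-\varphi(\beta)$ is also bounded below. Indeed, the terms with $i\ge j$ do not exceed $\ell_\beta(v_j)$, and each of the finitely many others exceeds it by at most a constant.

Define

$$\ell_\beta(b_\alpha)=\begin{cases}\varphi(\beta),&\alpha\notin D,\\ \max\{\varphi(\beta),\rho(\alpha,\beta)\},&\alpha\in D.\end{cases}$$

Then (b) and (c) hold. A positive $x\in W_{\alpha+1}\setminus W_\alpha$ is a positive multiple of $(b_\alpha-u_i)+w$ or of $(v_j-b_\alpha)+w$, for some $i$ or $j$ and some $w\ge0$ in $W_\alpha$. This gives (a) and completes stage $\alpha$.

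*The convex function.* For $x\in S$, the number $\ell_\beta(x)$ is defined for all large $\beta<\omega_1$. Put

$$f(x)=\limsup_{\beta\to\omega_1}\,(-\ell_\beta(x)).$$

By (a), $f(x)<\infty$. If $x\in W_\alpha$, then some $B(\alpha,n)$ is uncountable, so (3) gives $f(x)>-\infty$. As an upper limit of linear functions, $f$ is convex.

Suppose $h\le f$ is affine. For some positive integer $n$, the set $A=\{\alpha\in D\mid h(b_\alpha)\ge-n\}$ is uncountable. Choose $\alpha'\in A$ with infinitely many predecessors in $A$. By (iii), one of them, $\alpha$, has $\rho(\alpha,\alpha')>2n$. For all $\beta>\alpha'$, (c) and (ii) give

$$\ell_\beta(b_\alpha)+\ell_\beta(b_{\alpha'})\ge\rho(\alpha,\beta)+\rho(\alpha',\beta)\ge\rho(\alpha,\alpha').$$

At $z=(b_\alpha+b_{\alpha'})/2$ we obtain $-n\le h(z)\le f(z)\le-\rho(\alpha,\alpha')/2<-n$, a contradiction. Q.E.D.

The bound on the dimension cannot be removed. For sequences $\varphi,\psi\in\mathbb N^{\mathbb N}$, write $\varphi<^*\psi$ if $\varphi(j)<\psi(j)$ for all large $j$. Call a linearly ordered set $P$ *non-embeddable* if there is no family $\varphi_p\in\mathbb N^{\mathbb N}$, $p\in P$, with $\varphi_p<^*\varphi_q$ whenever $p<q$. The ordinal $\mathfrak c^+$ is non-embeddable, since there are only $\mathfrak c$ sequences.

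The next set is a long version of the familiar lexicographic cone (see [10, example 3.8]). Our use of $<^*$ resembles Woodin's in the theory of automatic continuity [3].

**Theorem 3:** Let $P$ be non-embeddable, and order $\omega_1\times P$ lexicographically, comparing first entries first. In the vector space with basis $e_{\alpha,p}$, $(\alpha,p)\in\omega_1\times P$, let $S$ consist of $0$ and all vectors whose last non-zero coordinate is positive. Then $\operatorname{icr}S=\emptyset$, but $S$ has (M). In particular, there is such a set of dimension $\mathfrak c^+$.

Proof: Fix $p_0\in P$ and put $y_\alpha=e_{\alpha,p_0}$. Let $X_\alpha$ be the span of the $e_{\xi,p}$ with $\xi<\alpha$. Every vector lies in some $X_\alpha$. If $x\in S\cap X_\alpha$, then $y_\alpha-x\in S$, while $x-ty_\alpha\notin S$ for $t>0$. Thus $x\preceq y_\alpha$ and $y_\alpha\not\preceq x$, which shows that $\operatorname{icr}S=\emptyset$.

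Let $f$ be convex on $S$. By Lemma 1, there are affine functions $h_\beta$, $\beta<\omega_1$, with $h_\beta\le f$ on $S\cap X_\beta$. Write $h_\beta=h_\beta(0)-\ell_\beta$ with $\ell_\beta$ linear. For some $n$, the set $B=\{\beta\mid h_\beta(0)\ge-n\}$ is uncountable, and

$$\ell_\beta(x)\ge-n-f(x)\qquad\text{for }\beta\in B,\ x\in S\cap X_\beta.\tag{4}$$

We claim that, for each $\alpha$, the numbers $\ell_\beta(y_\alpha)$ with $\beta\in B$ and $\beta>\alpha+1$ are bounded above. If not, choose such indices $\beta_j$ with $\ell_{\beta_j}(y_\alpha)\ge j$, and put

$$\psi_p(j)=\ell_{\beta_j}(e_{\alpha+1,p}).$$

Applying (4) to $e_{\alpha+1,p}-y_\alpha$ shows that $\psi_p(j)\to\infty$. For $p<q$, the vector $x=e_{\alpha+1,q}-e_{\alpha+1,p}-y_\alpha$ also lies in $S\cap X_{\alpha+2}$, so

$$\psi_q(j)-\psi_p(j)\ge j-n-f(x)\to\infty.$$

The sequences $\varphi_p=\lfloor\max\{\psi_p,0\}\rfloor$ then contradict the non-embeddability of $P$. This proves the claim.

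Hence there are numbers $m(y_\alpha)$ with $h_\beta(y_\alpha)\ge m(y_\alpha)$ whenever $\beta\in B$ and $\beta>\alpha+1$. Put $Y=\{y_\alpha\mid\alpha<\omega_1\}$. For any finite $F\subset S$, the hypothesis of Lemma 2 is met by $h_\beta$ with $\beta\in B$ large enough. So $f$ has an affine minorant. Q.E.D.

**Corollary:** The least dimension $\delta$ of a convex set with (M) and empty intrinsic core satisfies $\aleph_2\le\delta\le\mathfrak c^+$. Under the continuum hypothesis, both inequalities are equalities. If ZFC is consistent, it neither proves nor refutes that every convex subset of $\ell^2$ with (M) has a non-empty intrinsic core.

Proof: The bounds are Theorems 2 and 3. The space $\ell^2$ has dimension $\mathfrak c$, so under the continuum hypothesis Theorem 2 applies to all its convex subsets.

Kunen [8] proved that, after $\aleph_2$ Cohen reals are added to a model of the generalized continuum hypothesis, there is no $<^*$-increasing sequence of length $\omega_2$. In that model $\mathfrak c=\aleph_2$, and Theorem 3 with $P=\omega_2$ gives a set of dimension $\mathfrak c$. A linear isomorphism carries it into $\ell^2$. Q.E.D.

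We turn to the standard cones of non-negative sequences. The cone $\ell^\infty_+$ has (M) because it has an interior point. For $\ell^1_+$, no extra set-theoretic hypothesis is needed to refute (M). The idea of using $s\log s$ on $\ell^1$ comes from Ribe [9].

**Theorem 4:** Some real-valued convex function on $\ell^1_+$ has no affine minorant even on $\Delta=\{x\in\ell^1_+\mid\sum x_i\le1\}$. Hence (M) fails for $\ell^1_+$, and for a norm-compact convex subset of $\ell^2$.

Proof: Extend summation from $\ell^1$ to a linear functional $\sigma$ on all real sequences. With $0\log0=0$, put

$$f(x)=\sigma\big((x_i\log x_i)_{i\ge1}\big).$$

Let $z=tx+(1-t)y$, $0<t<1$. Then $tf(x)+(1-t)f(y)-f(z)$ is the value of $\sigma$ at the sequence with terms

$$tx_i\log\frac{x_i}{z_i}+(1-t)y_i\log\frac{y_i}{z_i},$$

where a summand with zero coefficient is read as $0$. These terms are non-negative by convexity of $s\log s$. They are at most $tx_i\log\frac1t+(1-t)y_i\log\frac1{1-t}$, so they are summable. Therefore $f$ is convex.

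Suppose $\ell$ is linear and $G=f-\ell\ge C$ on $\Delta$. The function $G$ is additive on vectors with disjoint supports. If $e_i$ is the $i$th unit vector and $a_i=-\ell(e_i)$, then $G(se_i)=s(\log s+a_i)$.

Split $x\in\Delta$ into its parts on and off a finite set $E$. Both parts lie in $\Delta$, so

$$C\le\sum_{i\in E}G(x_ie_i)\le G(x)-C.$$

Since $E$ is arbitrary, $\sum_i|G(x_ie_i)|<\infty$ for every $x\in\Delta$.

Now choose disjoint finite sets $E_j$, $j\ge1$, with $\log|E_j|\ge2^{j+1}$. We define $x\in\Delta$ by placing mass $2^{-j}$ on each $E_j$. If some $i\in E_j$ has $\log2^{-j}+a_i\ge2^j$, put the whole mass at that $i$, so that $G(x_ie_i)\ge1$. Otherwise spread the mass evenly over $E_j$. Then $\log x_i+a_i<-2^j$ throughout $E_j$, so $\sum_{i\in E_j}G(x_ie_i)\le-1$. In either case $E_j$ contributes at least $1$ to $\sum_i|G(x_ie_i)|$, a contradiction.

The injective linear map $(x_i)\mapsto(x_i/i)$ carries $\Delta$ onto a norm-compact subset of $\ell^2$. Q.E.D.

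The cones $c_0^+$ and $\mathbb R^{\mathbb N}_+$ behave differently. We use the model in which Bergfalk and Lambie-Hanson [1] proved the vanishing of certain derived limits. The next lemma is a simple instance of their method of making forcing conditions uniform.

We need Keisler's extension property [7, theorem 4.5]. A weakly compact cardinal $\kappa$ is inaccessible, and for every $R\subset V_\kappa$ the structure $(V_\kappa,\in,R)$ has an elementary extension $(N,\in,R')$ with $N$ transitive and $\kappa\in N$.

**Lemma 3:** Let $\kappa$ be weakly compact. After a finite-support iteration of Hechler forcing of length $\kappa$, the following hold.

(A) There are $d_\alpha\in\mathbb N^{\mathbb N}$, $\alpha<\kappa$, such that each $d\in\mathbb N^{\mathbb N}$ satisfies $d<^*d_\alpha$ for all large $\alpha$.

(B) For any natural numbers $\chi(\alpha,\beta)$, $\alpha<\beta<\kappa$, there are $n$ and an unbounded $A\subset\kappa$ with this property: for each finite $E\subset A$, there are arbitrarily large $\beta<\kappa$ with $\chi(\alpha,\beta)=n$ for all $\alpha\in E$.

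Proof: A Hechler condition is a pair $(s,d)$, where the *stem* $s$ is a finite sequence of natural numbers and $d\in\mathbb N^{\mathbb N}$. An extension may increase $d$, and may lengthen $s$ by values at least those of $d$.

Let $\mathbb P_\gamma$ be the iteration of length $\gamma$. We use the usual dense set of conditions (see [1, section 4]). These are finite functions whose value at $\xi$ consists of an actual stem and a nice $\mathbb P_\xi$-name for a member of $\mathbb N^{\mathbb N}$. Thus $\mathbb P_\gamma\in V_\kappa$ for $\gamma<\kappa$. We write $q\le p$ when $q$ extends $p$.

The forcing $\mathbb P_\kappa$ has the countable chain condition. So $\kappa$ remains regular, and every member of $\mathbb N^{\mathbb N}$ appears at some stage before $\kappa$. The Hechler reals therefore satisfy (A).

For (B), let $p$ force that $\dot\chi$ is a family of the stated kind. It suffices to find an extension of $p$ forcing the conclusion. For $\alpha<\beta<\kappa$, choose $p_{\alpha\beta}\le p$ forcing $\dot\chi(\alpha,\beta)=n_{\alpha\beta}$. Apply the extension property to

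$$R=\{(\alpha,\beta,p_{\alpha\beta},n_{\alpha\beta})\mid\alpha<\beta<\kappa\}.$$

For each $\alpha<\kappa$, the relation $R'$ gives a natural number $n_{\alpha\kappa}$ and a finite function $p_{\alpha\kappa}$ on ordinals, whose values are pairs beginning with a stem.

Put $r_\alpha=p_{\alpha\kappa}|\kappa$. Choose $\gamma<\kappa$ with $p\in\mathbb P_\gamma$ and $\operatorname{dom}r_\alpha\subset\gamma$. The set $\{r\in\mathbb P_\gamma\mid r\le p\}$ belongs to $V_\kappa$ and contains $p_{\alpha\beta}|\gamma$ for all $\alpha<\beta<\kappa$. By elementarity it contains $r_\alpha$. Thus $r_\alpha$ is a condition extending $p$.

By the $\Delta$-system lemma, there are $n$ and an unbounded $A_0\subset\kappa$ such that $n_{\alpha\kappa}=n$ for $\alpha\in A_0$, and the $p_{\alpha\kappa}$, $\alpha\in A_0$, have equal stems at common coordinates.

Let $\dot A$ name the set of $\alpha\in A_0$ for which $r_\alpha$ lies in the generic filter. Some $p'\le p$ forces $\dot A$ to be unbounded. Otherwise the chain condition would give a single bound forced by $p$, and any $r_\alpha$ with $\alpha\in A_0$ beyond this bound would contradict it.

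We show that $p'$ forces $\dot A$ and $n$ to satisfy (B). If not, there are a finite $E\subset A_0$, an ordinal $\gamma<\kappa$, and a condition $r$ extending $p'$ and every $r_\alpha$, $\alpha\in E$, which forces that no $\beta>\gamma$ works for $E$. Increase $\gamma$ so that $E\subset\gamma$ and $r\in\mathbb P_\gamma$. Consider the statement:

> There is $\beta>\gamma$ such that $n_{\alpha\beta}=n$ and $p_{\alpha\beta}|\gamma=r_\alpha$ for all $\alpha\in E$, and the $p_{\alpha\beta}$, $\alpha\in E$, have equal stems at common coordinates.

Its parameters lie in $V_\kappa$, and it holds in $(N,\in,R')$ with $\beta=\kappa$. Hence it holds for some $\beta<\kappa$.

Form a condition by using $r$ below $\gamma$. At each remaining coordinate of the $p_{\alpha\beta}$, $\alpha\in E$, use the common stem and a name for the pointwise maximum of the functions named there. This condition extends $r$ and all these $p_{\alpha\beta}$. It forces $\dot\chi(\alpha,\beta)=n$ for all $\alpha\in E$, contrary to the choice of $r$. Q.E.D.

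**Theorem 5:** Let $S$ be $c_0^+$ or $\mathbb R^{\mathbb N}_+$. Under the continuum hypothesis, $S$ fails (M). In the model of Lemma 3, $S$ has (M). Hence, if ZFC with a weakly compact cardinal is consistent, ZFC does not decide whether every inequality (1) on $S$ can be linearized.

Proof: Both cones have dimension at most $\mathfrak c$. Both have empty intrinsic core: given $y$, we get $x\not\preceq y$ by taking $x_i=\sqrt{y_i}+1/i$ in $c_0^+$, or $x_i=i(y_i+1)$ in $\mathbb R^{\mathbb N}_+$. So Theorem 2 gives the first assertion.

Now assume (A) and (B). We first find $y_\alpha\in S$, $\alpha<\kappa$, such that

$$\text{each }x\in S\text{ satisfies }x\preceq y_\alpha\text{ for all large }\alpha.\tag{5}$$

Note that $x\preceq y$ whenever $y$ is strictly positive and $x_i\le y_i$ for all large $i$. For $\mathbb R^{\mathbb N}_+$ we may therefore take $y_\alpha=d_\alpha+1$. For $c_0^+$, take

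$$(y_\alpha)_i=\sum_{j:\ i\le d_\alpha(j)+j}2^{-j},$$

which is strictly positive and tends to $0$.

To check (5) for $x\in c_0^+$, choose $d$ such that $x_i\le2^{-j-1}$ for $i>d(j)$. For each large $\alpha$, there is $j_0$ with $d(j)\le d_\alpha(j)$ for $j\ge j_0$. For all large $i$, either $x_i=0$ or $2^{-j-1}<x_i\le2^{-j}$ for some $j\ge j_0$. In the second case $i\le d(j)\le d_\alpha(j)$, so $(y_\alpha)_i\ge2^{-j}\ge x_i$. This proves (5).

Let $f$ be convex on $S$. By Lemma 1, choose affine functions $h_\beta$ with $h_\beta\le f$ on $S_{y_\beta}$. Apply (B) to

$$\chi(\alpha,\beta)=1+\big\lfloor\,|h_\beta(y_\alpha)|\,\big\rfloor$$

to obtain $A$ and $n$. Put $Y=\{y_\alpha\mid\alpha\in A\}$. By (5), every $x\in S$ satisfies $x\preceq y$ for some $y\in Y$. For a finite $F\subset S$, (5) and (B) give $\beta$ with $F\subset S_{y_\beta}$ and $h_\beta\ge-n$ on $F\cap Y$. Lemma 2, with $m=-n$, now gives an affine minorant of $f$.

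The last assertion follows from Theorem 1. Q.E.D.

Under the continuum hypothesis, Theorem 2 decides (M) for every convex subset of a separable Banach space. In particular, (M) then fails for $\ell^p_+$, $1<p<\infty$. We do not know whether this failure can be proved in ZFC, as it can for $p=1$. Nor do we know whether the weakly compact cardinal can be removed from Theorem 5. It is not used in Theorems 1–4 or the corollary.
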